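# Sharp Asymptotic Limits of Human-on-the-Loop Leader Following with Noisy Sensors and Ramp-Limited Buildings

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately a large network of buildings can follow a facility manager whose commands are never transmitted. Each follower is modeled as a double integrator with bounded input, disturbance, and sensor error. It starts from a common equilibrium and reads its own thermostat and those of its neighbors. The leader is restricted only by an acceleration bound $L$, which is smaller than the net authority $A_i$ of every follower. It is shown that each building then imposes an explicit delay, however fast the controllers sample. Let $T_i$ be the least total delay along a path from the leader to building $i$. On every leader-rooted directed graph, with heterogeneous parameters in a fixed positive range, the least worst-case comfort error over all deterministic protocols with arbitrarily fast updates is asymptotic to

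$$\frac L2\,\frac{A_i+L}{A_i-L}\,T_i^2$$

as the distance from the leader grows. Among protocols with bounded comfort error, the least error in the comfort rate is asymptotic to $2LT_i$. One protocol attains both values. For identical buildings, a sampled sliding-mode law that uses only relative readings attains the optimal order of the largest error. On a chain, linear time-invariant feedback of relative readings that never saturates has a strictly larger growth exponent, even if every building uses a different controller.

## I. Introduction

Demand response (DR) requires groups of buildings to change their consumption together and at short notice. The decision to do so often rests with a person. Mazarei Saadabadi et al. [1] formulated this situation as a human-on-the-loop (HOTL) leader-follower problem. A facility manager drives one building, and the others, which have limited ramp rates, infer the manager's actions from the comfort readings of their neighbors. A super-twisting observer and linear feedback are shown in [1] to keep comfort, power, and ramp rate within certified bounds. That certificate concerns one controller with exact, continuous measurements. It leaves open how much accuracy is lost by withholding the command when thermostats are imperfect, and which controller loses the least.

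Limits of this kind have been studied mainly for vehicle strings. Error amplification is known for identical linear controllers [2] and for classes of heterogeneous linear controllers [3]. Scaling laws and sensitivity trade-offs for linear networks appear in [4], [5]. The closest earlier result is due to Farnam and Sarlette [6], who treat identical nonlinear controllers in discrete time. They use the fact that information crosses a bounded number of agents per sample, so their bound disappears as the sampling period tends to zero. They also suggest that limited precision should offset the benefit of faster sampling. For a single signal, the best accuracy of differentiation under bounded noise is known [7]. None of these works gives the optimal tracking error of a network with bounded inputs and noisy sensors.

The finite-propagation idea of [6] is used here with a different source of delay. A ramp-limited building needs a positive time to move far enough for its thermostat to reveal the movement. This paper computes that time exactly and shows that it determines the optimal performance of the network to leading order.

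Several ingredients have precedents. Signaling through a plant goes back to Witsenhausen [8]; see [9] for a recent treatment. The speed of a bit along a line of relays is Polyanskiy's information velocity, studied for stochastic channels in [10], [11]. Guaranteed discrimination between hypotheses under bounded uncertainty is the subject of [12], and signum protocols for tracking an unknown leader appear in [13].

The contributions are the following.

1. The optimal worst-case errors in comfort and comfort rate are found, including their leading constants as the distance from the leader grows. The result covers every leader-rooted graph under the model (2) and Assumption 2 (Theorem 1).
2. A sampled sliding-mode protocol is given that uses only the weighted relative reading of [1]. It has explicit error bounds on every leader-rooted graph. For identical buildings and shortest-path weights, its largest error has the optimal order (Theorem 2).
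3. On a chain of identical buildings, no unsaturated linear time-invariant feedback of relative readings attains this order (Theorem 3).

Section II gives the model, and Section III describes the two protocols. Section IV contains the proofs. Section V evaluates some of the formulas, and Section VI concludes.

## II. Problem Statement and System Modeling

### A. Problem Statement

Building $0$ is operated by the facility manager, and buildings $i\in[N]=\{1,\dots,N\}$ must track its comfort index. Thermostat readings are the only signals that pass between buildings. The graph, the parameter bounds, and a common clock may be used in the design. The manager's actions, the disturbances, and the sensor errors are unknown.

### B. Basic Graph Theory

Let $\mathcal N_i\subset\{0,\dots,N\}\setminus\{i\}$ be the set of buildings whose readings follower $i$ receives. There is an edge $j\to i$ when $j\in\mathcal N_i$.

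**Assumption 1.** Every follower can be reached from node $0$ by a directed path.

The least number of edges in such a path is the depth $d_i$.

### C. System Model

The comfort index of [1] obeys

$$\dot\varepsilon_i=a_i\varepsilon_i+b_iP_i+g_i(t),\qquad a_i<0,\tag{1}$$

where $P_i$ is the power and $g_i$ represents the heat gains. Let $y_i$ be the deviation of $\varepsilon_i$ from a common equilibrium value. Put $u_i=b_i\dot P_i$ and $w_i=a_i\dot y_i+\dot g_i$. Retaining only bounds on these terms gives the model studied here:

$$\ddot y_i=u_i+w_i,\quad |u_i|\le U_i,\quad |w_i|\le W_i\quad(i\in[N]),\qquad |\ddot y_0|\le L.\tag{2}$$

The readings are

$$m_j=y_j+n_j,\qquad |n_j|\le\sigma_j,\qquad j=0,\dots,N.$$

All signals are measurable and vanish for $t\le0$, and each $\dot y_j$ is locally absolutely continuous. A closed-loop trajectory that respects these bounds is called an *execution*. Remarks 1 and 2 explain how the results transfer back to (1).

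The net authority of follower $i$ is $A_i=U_i-W_i$. Throughout, $A_i>L>0$, and

$$\Gamma_i=\frac{A_i+L}{A_i-L}.$$

The following assumption is needed for Theorem 1. It is not needed for Proposition 1 or Theorems 2 and 3.

**Assumption 2.** There are $\sigma>0$ and $\kappa\ge1$ such that $\sigma_0\le\sigma$ and, for all $j\in[N]$,

$$\sigma/\kappa\le\sigma_j\le\sigma,\qquad W_j\ge L/\kappa,\qquad A_j-L\ge L/\kappa,\qquad U_j\le\kappa L.$$

The letter $C$ denotes constants that depend only on $\kappa$. *Normalized units* measure comfort in units of $\sigma$ and time in units of $t_*=\sqrt{\sigma/L}$, so that $\sigma=L=1$.

## III. Proposed Control Framework

### A. Control Objective

A *protocol* consists of an update period $\eta>0$ and a deterministic rule for each follower. The rule selects the function $u_i:(k\eta,(k+1)\eta]\to[-U_i,U_i]$ from the histories of $m_i$ and $m_j$, $j\in\mathcal N_i$, on $[0,k\eta]$. The period may be arbitrarily small. The rules may be nonlinear, time varying, and different from one another, and they may have unlimited memory.

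The objective is to minimize

$$E_i=\sup|y_i(t)-y_0(t)|,\qquad V_i=\sup|\dot y_i(t)-\dot y_0(t)|,$$

where the suprema run over all times and executions. By (1), the power of building $i$ differs from the power needed for exact tracking by at most $(V_i+|a_i|E_i)/|b_i|$.

Define the *hop time* of follower $j$ by

$$h_j=2\sqrt{\frac{\sigma_j}{A_j}}\left(1+\sqrt{\frac{W_j}{U_j}}\right),\tag{3}$$

and put $h_0=0$. Let $T_i$ be the least sum of hop times over the interior nodes of a path from $0$ to $i$. Thus

$$T_0=0,\qquad T_i=\min_{j\in\mathcal N_i}(T_j+h_j).\tag{4}$$

Under Assumption 2,

$$\tfrac2\kappa(d_i-1)\,t_*\le T_i\le4(d_i-1)\,t_*.\tag{5}$$

### B. Signaling Protocol

This protocol is described in normalized units. Each building spends a small fraction of its time passing on a coded version of the leader's trajectory through short ramps. For the rest of the time it tracks a prediction of the leader.

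*Encoding.* Fix a large integer $\Lambda$. Each follower that reads the leader rounds $m_0(k\Lambda)$ to a nearest integer $Y_k$ and forms

$$Z_k=Y_k-2Y_{k-1}+Y_{k-2}.$$

Since $|Y_k-y_0(k\Lambda)|\le3/2$, the integer $Z_k$ satisfies $|Z_k|\le\Lambda^2+6$. It is therefore described by $N_b=\lceil\log_2(2\Lambda^2+13)\rceil$ bits with values $\pm1$. Let $\rho=\Lambda/N_b$.

*Signaling.* Let $\eta=1/(2N)$ and

$$q_j=2\sqrt{\frac{\sigma_jA_j}{W_jU_j}},\qquad q_j'=\frac{W_jq_j}{A_j},\qquad h_j'=h_j+\eta .$$

To send a bit $\beta$ at time $t$, building $j$ applies $u_j=0$ on $(t-q_j,t]$ and $u_j=\beta U_j$ on $(t,t+h_j']$. The union of these intervals is a *slot*. A receiver decodes the bit as

$$\operatorname{sgn}\big[\lambda_jm_j(t-q_j)+(1-\lambda_j)m_j(t+h_j')-m_j(t+q_j')\big],\qquad\lambda_j=\frac{h_j'-q_j'}{h_j'+q_j}.\tag{6}$$

Each follower $i$ listens to a parent that attains the minimum in (4). Put $T_i'=0$ if the parent is the leader, and $T_i'=T_j'+h_j'+\eta$ if it is follower $j$. Then $T_i'\le T_i+1$. For $k\ge1$ and $1\le l\le N_b$, building $i$ sends the $l$th bit of $Z_k$ at time $k\Lambda+l\rho+T_i'$.

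*Prediction.* Define

$$M=2\kappa,\quad \ell=1+\max_j(q_j+h_j),\quad \mu=\frac{2(M+1)\ell}{\rho},\quad Q=4+2M+(M+1)\ell,\quad\theta=\frac{5Q}{\mu},$$

and determine $c_i$ from

$$(1+2c_i)(1+6/\Lambda^2)=A_i-\mu.\tag{7}$$

Here $\ell\le C$ and $1/\Lambda\le\mu\le C\log\Lambda/\Lambda$. Hence there is an integer $\Lambda_0=\Lambda_0(\kappa)$ such that $\Lambda\ge\Lambda_0$ implies $\mu\le1$ and $c_i\ge1/(4\kappa)$. This is assumed from now on. In particular $\rho>\ell$, so the slots of a building are disjoint.

Let $f$ be the $C^1$ spline that vanishes for $t\le-\Lambda/2$ and has $\ddot f=Z_k/\Lambda^2$ on $((k-\frac32)\Lambda,(k-\frac12)\Lambda]$. With $R_i=T_i+4\Lambda$, the reference of building $i$ is

$$r_i(t)=(1+c_i)f(t-R_i)-c_if\big(t-R_i-R_i/c_i\big).\tag{8}$$

*Tracking.* Outside its slots, building $i$ uses $\hat x_i=m_i-r_i$ and applies

$$u_i(t)=\ddot r_i(t)-(W_i+\mu)\operatorname{sgn}\Big(\hat x_i(t-1)+\theta\big[\hat x_i(t-1)-\hat x_i(t-2)\big]\Big).\tag{9}$$

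By (7), $|\ddot r_i|\le A_i-\mu$, and therefore $|u_i|\le U_i$.

### C. Sliding-Mode Protocol with Relative Readings

The second protocol is stated in the original units and needs no coding. Choose weights $a_{ij}\ge0$, $j\in\mathcal N_i$, with $\sum_ja_{ij}=1$, such that the edges of positive weight satisfy Assumption 1. As in [1], follower $i$ uses only

$$z_i=\sum_{j\in\mathcal N_i}a_{ij}(m_i-m_j).$$

Let $\tau_i$ be the expected number of steps that the Markov chain with transition probabilities $a_{ij}$ takes to reach $0$ from $i$. Then

$$\tau_i=1+\sum_{j\ne0}a_{ij}\tau_j.\tag{10}$$

Let $\sigma>0$ bound all the $\sigma_j$, and put

$$\bar\tau=\max_i\tau_i,\quad\bar U=\max_i(U_i+W_i),\quad\gamma=\min_i(A_i-L),\quad\Delta=\sqrt{\sigma/\bar U},\quad\Theta=\frac{22\,\bar\tau\sqrt{\sigma\bar U}}{\gamma}.$$

On $(k\Delta,(k+1)\Delta]$ the input is

$$u_i=-U_i\operatorname{sgn}\left(z_i(k\Delta)+\Theta\,\frac{z_i(k\Delta)-z_i((k-1)\Delta)}{\Delta}\right).\tag{11}$$

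## IV. Stability and Performance Analysis

### A. Delay of a Single Building

The next two lemmas identify (3) as the exact time needed to convey one bit with certainty. The building index is omitted, and $p=4\sqrt{\sigma/W}$.

**Lemma 1 (Decoding).** The rule (6) returns the transmitted bit for every state at the start of the slot and all admissible disturbances and sensor errors.

*Proof.* Take the sending time to be $0$, and let $\mathcal D(m)$ be the bracket in (6). The functional $\mathcal D$ is nonnegative on convex functions, and $|\mathcal D(n)|\le2\sigma$. Define

$$\psi(t)=\begin{cases}\sigma-W(t+q)^2/2,&-q\le t\le0,\\-\sigma+A(t-q')^2/2,&0\le t\le h'.\end{cases}$$

Since $Wq=Aq'$ and $Wq^2+Aq'^2=4\sigma$, this function is $C^1$. Also $h=q'+2\sqrt{\sigma/A}$, so $\psi(h')>\psi(h)=\sigma$. Together with $\psi(-q)=\sigma$ and $\psi(q')=-\sigma$, this gives $\mathcal D(\psi)>2\sigma$.

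During the slot, $\beta\ddot y\ge-W$ before time $0$ and $\beta\ddot y\ge A$ afterwards. Thus $\beta y-\psi$ is convex, and $\beta\mathcal D(m)\ge\mathcal D(\psi)-2\sigma>0$. ∎

**Lemma 2 (Masking).** For every measurable $\delta:[0,h]\to[-U,U]$ there is a function $x$ on $(-\infty,h]$, with Lipschitz derivative, such that $x=0$ on $(-\infty,-p]$, $|x|\le\sigma$, and almost everywhere

$$|\ddot x|\le W\ \text{ on }(-p,0),\qquad|\ddot x-\delta|\le W\ \text{ on }(0,h).$$

*Proof.* Let $\varphi=(A/U)\delta$, so that $|\varphi|\le A$ and $|\varphi-\delta|\le W$. For $v\in\mathbb R$, let $x_v$ vanish near $-\infty$ and satisfy

$$\dot x_v(t)=\begin{cases}\operatorname{sgn}(v)\,(|v|+Wt)_+,&t\le0,\\v+\int_0^t\varphi,&0\le t\le h.\end{cases}$$

Consider the largest rise $\max_{s\le t}[x_v(t)-x_v(s)]$ and the largest fall $\max_{s\le t}[x_v(s)-x_v(t)]$. Both are continuous in $v$. The fall is zero for $v\ge Ah$, and the rise is zero for $v\le-Ah$. Fix a value of $v$ for which they are equal. Their common value is then $\Omega=\max x_v-\min x_v$.

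It is claimed that $\Omega\le2\sigma$. Suppose $\Omega>0$. Some maximum point precedes a minimum point, and some minimum point precedes a maximum point. Hence there are $t_1<t_2<t_3\le h$ at which the two extreme values alternate. In particular $\dot x_v(t_2)=0$. Moreover $t_2>0$, since otherwise $x_v$ would be constant on $(-\infty,t_2]$.

It follows that $|\dot x_v(t)|\le A|t-t_2|$ on $[0,h]$, and so $|v|\le At_2$. Integration on either side of $t_2$ gives

$$\Omega\le\frac{A(h-t_2)^2}{2},\qquad\Omega\le\frac{At_2^2}{2}+\frac{A^2t_2^2}{2W}=\frac{AUt_2^2}{2W}.$$

Therefore $h=(h-t_2)+t_2\ge\sqrt{2\Omega/A}\,(1+\sqrt{W/U})$. Comparison with (3) proves the claim.

Choose a constant $c$ with $|x_v+c|\le\sigma$. Since $v^2/(2W)\le\Omega\le2\sigma$, one has $|v|/W\le p/2$. Thus $x_v+c$ equals $c$ for $t\le-p/2$, and $|c|\le\sigma$. Take $x=x_v+c$ on $[-p/2,h]$. On $[-p,-p/2]$, move monotonically from rest at $0$ to rest at $c$. An acceleration bound of $W$ suffices, because $W(p/4)^2=\sigma$. ∎

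### B. Lower Bounds for Arbitrary Protocols

Write $e_i=y_i-y_0$. The next lemma converts a delay into an error.

**Lemma 3 (Cost of a delay).** Consider a protocol with $E_i<\infty$ and two of its executions. In the first, $\ddot y_0=-L$ for all $t>0$. In the second, $\ddot y_0$ changes from $-L$ to $L$ at time $s$, and $w_i=-W_i$ after time $s+R$. Suppose that, at time $s+R$, the two values of $y_i$ and the two values of $\dot y_i$ each differ by at most $\alpha$, and that $\dot e_i\le\alpha$ in the first execution. Then, with $R'=(R-\alpha/L)_+$,

$$V_i\ge2LR',\qquad2E_i\ge L\Gamma_iR'^2-\alpha.$$

*Proof.* At time $s+R$ the two leaders differ by $LR^2$ in value and by $2LR$ in rate. Hence, in the second execution,

$$e_i(s+R)\le E_i+\alpha-LR^2,\qquad\dot e_i(s+R)\le2\alpha-2LR.$$

The second inequality gives the bound on $V_i$. Afterwards $\ddot e_i\le A_i-L$, so $e_i$ falls by at least a further $(2LR')^2/(2(A_i-L))$. Since $e_i\ge-E_i$ at all times,

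$$2E_i+\alpha\ge LR'^2\Big(1+\frac{2L}{A_i-L}\Big)=L\Gamma_iR'^2.\qquad∎$$

A first consequence holds at every depth and allows $W_j=0$. Put $U_0=L$ and $\underline h_j=\sqrt{\sigma_j/U_j}$ for $j=0,\dots,N$. Define $\underline T_i$ as the least sum of the $\underline h_j$ along a path from $0$ to $i$, with $i$ itself omitted.

**Proposition 1.** Under Assumption 1, every protocol with $E_i<\infty$ satisfies

$$E_i\ge\tfrac12L\Gamma_i\underline T_i^2,\qquad V_i\ge2L\underline T_i.$$

*Proof.* In the first execution take $\ddot y_0=-L$, $w_j=-W_j$, and exact readings. Given $\alpha>0$, boundedness of $e_i$ provides $s>0$ with $\dot e_i(s+\underline T_i)\le\alpha$.

In the second execution, reverse the leader's acceleration at $s$ and keep the same disturbances. Let $m_j$ equal its value in the first execution up to time $s+\underline T_j+\underline h_j$, and let it be exact afterwards. All readings available to follower $j$ then agree up to $s+\underline T_j$, and so do its inputs. The two values of $y_j$ therefore differ by at most $U_j(t-s-\underline T_j)_+^2$. This also holds for $j=0$. The difference is at most $\sigma_j$ for as long as the reading is altered, so the sensor errors are admissible. Apply Lemma 3 with $R=\underline T_i$ and let $\alpha\to0$. ∎

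To obtain the exact hop times, both executions must be prepared before the leader reverses. This preparation may itself alert the controllers. The following construction therefore places it in a single reference execution, once for each of a periodic sequence of possible reversal times.

**Lemma 4 (Indistinguishable executions).** Let Assumptions 1 and 2 hold, and use normalized units. Put $\Pi=1+\max_j(p_j+h_j)$ and $s_k=k\Pi$. Every protocol has executions, labeled $\circ$ and $k=1,2,\dots$, with the following properties.

1. In execution $\circ$, $\ddot y_0=-1$ for all $t>0$. In execution $k$, $\ddot y_0$ changes from $-1$ to $1$ at $s_k$.
2. For every follower $j$, at time $s_k+T_j+h_j$ one has $|y_j^k-y_j^\circ|\le C$ and $|\dot y_j^k-\dot y_j^\circ|\le C$. After that time, $w_j^k=-W_j$.

*Proof.* Put

$$t_{jk}^-=s_k+T_j,\qquad t_{jk}^+=t_{jk}^-+h_j,\qquad I_{jk}=(t_{jk}^--p_j,\;t_{jk}^+].$$

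For fixed $j$, the intervals $I_{jk}$ are disjoint and lie in $(0,\infty)$. The readings are constructed first, and the true states afterwards.

*Readings.* The leader's readings are exact. Let $u_j^\circ$ and $u_j^k$ be the responses of the protocol to the readings $m^\circ$ and $m^k$. Let $x_{jk}$ be the function of Lemma 2, translated by $t_{jk}^-$, for

$$\delta_{jk}=\tfrac12(u_j^k-u_j^\circ)\quad\text{on }[t_{jk}^-,t_{jk}^+].$$

The followers' readings are the left-continuous functions specified as follows.

- The reading $m_j^\circ$ starts from rest. It satisfies $\ddot m_j^\circ=\frac12(u_j^\circ+u_j^k)$ on each $(t_{jk}^-,t_{jk}^+)$ and $\ddot m_j^\circ=u_j^\circ$ elsewhere. Immediately after $t_{jk}^+$, the pair $(m_j^\circ,\dot m_j^\circ)$ jumps by $-(x_{jk},\dot x_{jk})(t_{jk}^+)$.
- The reading $m_j^k$ equals $m_j^\circ$ up to $t_{jk}^+$. Its value and derivative then jump by $+(x_{jk},\dot x_{jk})(t_{jk}^+)$, and afterwards $\ddot m_j^k=u_j^k-W_j$.

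This definition is not circular. The readings up to $l\eta$ determine all inputs up to $(l+1)\eta$, and these inputs determine all readings up to $(l+1)\eta$.

By (4), every reading available to follower $j$ is the same in $m^\circ$ and $m^k$ up to $t_{jk}^-$. Consequently

$$u_j^k=u_j^\circ\quad\text{on }[0,t_{jk}^-].\tag{12}$$

*States.* Define $y_j^\circ=m_j^\circ-x_{jk}$ on each $I_{jk}$, and $y_j^\circ=m_j^\circ$ elsewhere. Define

$$y_j^k=\begin{cases}y_j^\circ&\text{before }I_{jk},\\m_j^\circ+x_{jk}&\text{on }I_{jk},\\m_j^k&\text{after }I_{jk}.\end{cases}$$

The prescribed jumps make these functions $C^1$, and Lemma 2 bounds all sensor errors by $\sigma_j$.

It remains to check the disturbances $w_j=\ddot y_j-u_j$. On $I_{jk}$ they satisfy $w_j^\circ=-w_j^k$. By (12), $w_j^k=\ddot x_{jk}$ on the part of $I_{jk}$ before $t_{jk}^-$, while $w_j^k=\ddot x_{jk}-\delta_{jk}$ on the remaining part. Lemma 2 bounds both by $W_j$. Outside these intervals $w_j^\circ=0$. Before $I_{jk}$, (12) gives $w_j^k=w_j^\circ$, and after $I_{jk}$ one has $w_j^k=-W_j$. All the trajectories are therefore executions.

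Finally, at $t_{jk}^+$ the two states differ by $2(x_{jk},\dot x_{jk})$, where $|x_{jk}|\le1$ and $|\dot x_{jk}|\le(U_j+W_j)(p_j+h_j)\le C$. ∎

### C. Tracking with Interruptions

**Lemma 5.** The signaling protocol is a protocol in the sense of Section III-A. In normalized units it satisfies

$$|y_i-r_i|\le C\Lambda,\qquad|\dot y_i-\dot r_i|\le C.$$

*Proof.* By Lemma 1 and induction along the tree of parents, each building knows each bit correctly at least $\eta$ before it must send it. The first part of a slot does not depend on the bit. Hence building $i$ can use $Z_k$ from time $(k+1)\Lambda+T_i'\le(k+2)\Lambda+T_i$ onward. The spline $f$ on $(-\infty,t-R_i]$ involves only indices with $(k-\frac32)\Lambda<t-T_i-4\Lambda$, and all of these are available at time $t$. Thus $u_i(t)$ depends only on readings up to $t-\eta$.

Let $x=y_i-r_i$ and $\zeta=x+\theta\dot x$. Both vanish for $t\le0$, and $|\ddot x|\le2U_i\le M$ almost everywhere. Consider an initial time interval on which $|\dot x|\le\theta\mu/2$. Since $\mu\le1\le\theta$, the argument of the sign function in (9) differs from $\zeta(t)$ there by at most

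$$(1+\theta)+\theta(2+2M)\le(4+2M)\theta.$$

Suppose that $\zeta>(4+2M)\theta$ on an interval of length $S$. Outside the slots, (9) gives $\ddot x\le-\mu$, so $\dot\zeta\le-\theta\mu/2$. Inside the slots, $\dot\zeta\le-\theta\mu/2+(M+1)\theta$. The slots occupy a time of at most $\ell(S/\rho+1)$. By the choice of $\mu$, the increase of $\zeta$ over the interval is at most

$$-\tfrac12\theta\mu S+(M+1)\theta\ell(S/\rho+1)=(M+1)\ell\theta.$$

The same argument applies to $-\zeta$, so $|\zeta|\le Q\theta$.

The equation $\theta\dot x+x=\zeta$ now gives $|x|\le Q\theta$ and $|\dot x|\le2Q$. Since $2Q<\theta\mu/2$, continuity shows that the assumed bound on $\dot x$ is never reached. The estimates therefore hold for all times. Finally, $Q\le C$ and $\theta\le C/\mu\le C\Lambda$. ∎

### D. Main Result

**Theorem 1.** Consider the model (2) under Assumptions 1 and 2. There is a constant $C$, depending only on $\kappa$, for which the following statements hold.

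1. For every protocol and every follower $i$ with $E_i<\infty$,

$$\min\left\{\sqrt{\frac{2E_i}{L\Gamma_i}},\ \frac{V_i}{2L}\right\}\ge T_i-Ct_*.$$

2. Let $D\ge2$. The signaling protocol with $\Lambda=\max\{\Lambda_0,\lceil\sqrt{D\log D}\,\rceil\}$ satisfies, for all followers with $d_i\le D$,

$$\max\left\{\sqrt{\frac{2E_i}{L\Gamma_i}},\ \frac{V_i}{2L}\right\}\le T_i+Ct_*\sqrt{D\log D}.$$

*Proof.* Use normalized units.

*Part 1.* Take the executions of Lemma 4. One has $|\ddot e_i^\circ|\le2\kappa+1$. If $\dot e_i^\circ(t_{ik}^+)>(2\kappa+1)\Pi+1$ for every $k$, then $\dot e_i^\circ\ge1$ for all large times, which contradicts $E_i<\infty$. Since $\Pi\le C$, some $k$ has $\dot e_i^\circ(t_{ik}^+)\le C$. Lemma 3 applies to the executions $\circ$ and $k$, with $R=T_i+h_i$ and $\alpha=C$. Since $\Gamma_i\ge1$, it gives both inequalities.

*Part 2.* Summation of the $Z_k$ shows that, at $t=(k-\frac12)\Lambda$,

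$$f=\tfrac12(Y_k+Y_{k-1}),\qquad\dot f=(Y_k-Y_{k-1})/\Lambda.$$

At these times $|f-y_0|\le\frac32+\Lambda^2/8$ and $|\dot f-\dot y_0|\le3/\Lambda+\Lambda/4$. Since $|\ddot f-\ddot y_0|\le C$, it follows that, at all times,

$$|f-y_0|\le C\Lambda^2,\qquad|\dot f-\dot y_0|\le C\Lambda.\tag{13}$$

Omit the index on $c_i$ and $R_i$, and put $S=R+R/c$. Let $J(s)=s$ on $[0,R]$ and $J(s)=c(S-s)$ on $[R,S]$. Integration by parts gives

$$y_0(t)-(1+c)y_0(t-R)+c\,y_0(t-S)=\int_0^SJ(s)\,\ddot y_0(t-s)\,ds.$$

The magnitude of this expression is at most $\int J=\frac12(1+1/c)R^2$. The magnitude of its time derivative is at most $\int|J'|=2R$. Combining these bounds with (8), (13), and Lemma 5 yields

$$E_i\le\tfrac12(1+1/c)R^2+C\Lambda^2,\qquad V_i\le2R+C\Lambda.$$

By (7), $c$ differs from $(A_i-1)/2$ by at most $C\mu$. Since $c\ge1/(4\kappa)$, this gives $1+1/c\le\Gamma_i(1+C\mu)$. Recalling that $R=T_i+4\Lambda$, both quantities in the statement are at most

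$$T_i+C\Big(\Lambda+T_i\frac{\log\Lambda}{\Lambda}\Big).$$

By (5), $T_i\le4D$, and the choice of $\Lambda$ completes the proof. ∎

Let $E_i^\star$ be the infimum of $E_i$ over all protocols. Let $V_i^\star$ be the infimum of $V_i$ over the protocols with $E_i<\infty$.

**Corollary 1.** Under Assumptions 1 and 2, for $d_i\ge2$,

$$E_i^\star=\frac L2\,\frac{A_i+L}{A_i-L}\,T_i^2\left(1+O\Big(\sqrt{\tfrac{\log d_i}{d_i}}\Big)\right),\qquad V_i^\star=2LT_i\left(1+O\Big(\sqrt{\tfrac{\log d_i}{d_i}}\Big)\right).$$

The implied constants depend only on $\kappa$, and one protocol attains both estimates. For identical buildings with parameters $U,W,\sigma$,

$$\lim_{d_i\to\infty}\frac{E_i^\star}{\sigma d_i^2}=\frac{2L}{U}\cdot\frac{\sqrt U+\sqrt W}{\sqrt U-\sqrt W}\cdot\frac{U-W+L}{U-W-L}.\tag{14}$$

*Proof.* Take $D=d_i$ in Theorem 1 and use (5). For identical buildings, $T_i=(d_i-1)h$, and (3) gives (14). ∎

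Thus the graph affects the leading term only through the shortest-path length $T_i$. Additional links and cycles do not improve this term unless they shorten that path.

### E. Relative Readings and the Limits of Linear Feedback

**Theorem 2.** For the model (2) and any weights as in Section III-C, the protocol (11) satisfies

$$E_i\le242\,\frac{\sigma\bar U}{\gamma}\,\bar\tau\,\tau_i,\qquad V_i\le22\,\tau_i\sqrt{\sigma\bar U},\qquad i\in[N].$$

*Proof.* Put $v=\sqrt{\sigma\bar U}=\bar U\Delta=\sigma/\Delta$ and $\zeta_j=e_j+\Theta\dot e_j$. Note that $\Theta\ge22\Delta$, because $\gamma\le\bar U$. As long as $|\zeta_j|\le11\Theta v\tau_j$ for all $j$, the equation defining $\zeta_j$ gives

$$|e_j|\le11\Theta v\tau_j,\qquad|\dot e_j|\le22v\tau_j\le\Theta\gamma.\tag{15}$$

These are the asserted bounds. Suppose that there is a first time $t^\dagger\in(k\Delta,(k+1)\Delta]$ at which $|\zeta_i|=11\Theta v\tau_i$ for some $i$. By symmetry, take $\zeta_i(t^\dagger)>0$.

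Let $\chi=\sum_ja_{ij}(y_i-y_j)$. By (10), at $t^\dagger$,

$$\chi+\Theta\dot\chi=\zeta_i-\sum_{j\ne0}a_{ij}\zeta_j\ge11\Theta v.$$

Up to $t^\dagger$ one has $|\ddot\chi|\le2\bar U$ and $|\dot\chi|\le2\Theta\bar U$. Thus $\chi+\Theta\dot\chi$ changes by at most $4\Theta v$ between $k\Delta$ and $t^\dagger$. Since $|z_i-\chi|\le2\sigma$, its value at $k\Delta$ differs from the argument of the sign function in (11) by at most

$$2\sigma+\Theta(4\sigma/\Delta+\bar U\Delta)\le6\Theta v.$$

That argument is therefore positive, and $u_i=-U_i$ on $(k\Delta,t^\dagger]$. On this interval $\ddot e_i\le-\gamma$, so (15) gives $\dot\zeta_i\le0$. Hence $\zeta_i(k\Delta)\ge\zeta_i(t^\dagger)$, which contradicts the choice of $t^\dagger$. ∎

If each follower gives weight one to a neighbor of smaller depth, then $\tau_i=d_i$. For identical buildings with $\sigma_0=\sigma$, Proposition 1 gives

$$E_i\ge\frac{\sigma L^2}{U\gamma}\,d_i^2$$

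for every protocol. The largest comfort error of (11) is then within a factor $484(U/L)^2$ of the optimum. This factor does not depend on the graph, the noise level, or the margin $\gamma$.

The design in [1] feeds the observer output through linear gains and certifies that the saturation stays inactive. The next theorem shows that a fully linear design with this property cannot attain the quadratic order. Its proof uses two classical inequalities [14]. For a nonzero stable proper rational function $G$ and $x>0$, the Poisson–Jensen inequality states that

$$\log|G(x)|\le\frac x\pi\int_{-\infty}^\infty\frac{\log|G(\mathrm i\omega)|}{x^2+\omega^2}\,d\omega.\tag{16}$$

If $G$ also has relative degree at least two, the Fejér–Riesz inequality states that

$$\int_0^\infty|G(r)|\,dr\le\frac12\int_{-\infty}^\infty|G(\mathrm i\omega)|\,d\omega.\tag{17}$$

The use of integral constraints such as (16) for strings follows [2], [3].

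**Theorem 3.** Consider the chain $0\to1\to\dots\to N$, $N\ge3$, with identical parameters $U$, $W>0$, and $\sigma>0$. Let

$$u_j=-K_j(s)(m_j-m_{j-1}),$$

where each $K_j$ is a proper real rational controller that internally stabilizes $1/s^2$. The controllers may have any order and may depend on $j$ and $N$. If $|u_j|\le U$ for all admissible leader motions, disturbances, and sensor errors, then

$$E_N\ge\frac{\sigma W}{4U}\left(\frac{2N}{5K}\right)^{2+\frac{2}{K-1}},\qquad K=1+8\pi B\log(2B),\quad B=3+\frac{2U}{W}.$$

*Proof.* Let $G_j=K_j/(s^2+K_j)$ and $S_j=1-G_j$. With exact readings, $y_j=G_jy_{j-1}+s^{-2}S_jw_j$. For $\operatorname{Re}s\ge0$,

$$\sum_{j\le i}|G_i\cdots G_{j+1}S_j|\le1+\frac UW,\qquad\sum_{j\le N}|G_N\cdots G_{j+1}S_j|\le\frac{|s|^2E_N}{W},\qquad|s^2G_j|\le\frac U\sigma.\tag{18}$$

On the imaginary axis, the first two inequalities follow by applying sinusoidal disturbances with aligned phases and using $|\ddot y_i|\le U+W$ and $|e_N|\le E_N$. The third follows from a sinusoidal error in the $j$th sensor alone. The maximum principle for sums of moduli of stable proper functions extends them to the half-plane. For the second inequality it is applied after division by $s^2$.

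*Step 1: attenuation along an interval.* For $I=\{a+1,\dots,b\}$, put $G_I=\prod_{j\in I}G_j$ and $\Phi_I=\sum_{j\in I}|S_j|$. Let $X_a=1$ and $X_i=|G_i|X_{i-1}+|S_i|$. Then $X_i\ge1$, and

$$X_i=|G_i\cdots G_{a+1}|+\sum_{j=a+1}^i|G_i\cdots G_{j+1}S_j|.$$

The telescoping identity

$$1-G_i\cdots G_{a+1}=\sum_{j=a+1}^iG_i\cdots G_{j+1}S_j\tag{19}$$

and (18) give $X_i\le B$. Hence $|G_i|X_{i-1}=X_i-|S_i|\le X_ie^{-|S_i|/B}$. Multiplication over $I$ yields

$$|G_I|\le Be^{-\Phi_I/B}.\tag{20}$$

*Step 2: an integral bound.* Suppose that $x>0$ and $\Phi_I(x)\le\frac12$. Then $|G_I(x)|\ge\frac12$, and (16) and (20) give

$$\frac x\pi\int_{-\infty}^\infty\frac{\Phi_I(\mathrm i\omega)}{x^2+\omega^2}\,d\omega\le B\log(2B).$$

Apply (17) to each $S_j(s)/(s+x)^2$, and use $(r+x)^2\le4r^2$ for $r\ge x$. The result is

$$x\int_x^\infty\frac{\Phi_I(r)}{r^2}\,dr\le2\pi B\log(2B).\tag{21}$$

Since $|S_j|\le B$, (21) also holds whenever $I$ has a single element.

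*Step 3: a differential inequality.* Write $\Phi=\Phi_{[N]}$. For given $x$, partition $[N]$ into the fewest intervals such that each is a singleton or has $\Phi_I(x)\le\frac12$. The union of two adjacent parts has $\Phi_I(x)>\frac12$, so there are at most $4\Phi(x)+1$ parts. Summing (21) shows that

$$F(x):=\int_x^\infty\frac{4\Phi(r)+1}{r^2}\,dr\le K\,\frac{4\Phi(x)+1}{x}=-KxF'(x).\tag{22}$$

Therefore $x^{1/K}F(x)$ is nonincreasing.

*Step 4: two frequencies.* Let $x_1=\sqrt{2U/\sigma}$. For $r\ge x_1$, (18) gives $|G_j(r)|\le\frac12$. Hence $\Phi(r)\ge N/2$ there, and $F(x_1)\ge2N/x_1$.

Let $x_0=\sqrt{W/(2E_N)}$. The second sum in (18) is at most $\frac12$ at $x_0$. By (19), every product $|G_N\cdots G_{j+1}|$ is then at least $\frac12$ at $x_0$, and so $\Phi(x_0)\le1$. This implies $x_0<x_1$ and, by (22), $F(x_0)\le5K/x_0$. Monotonicity now gives

$$(x_1/x_0)^{1-1/K}\ge\frac{2N}{5K}.$$

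Since $E_N=\frac{\sigma W}{4U}(x_1/x_0)^2$, the theorem follows. ∎

On this chain, (11) uses the same relative readings and has error $O(\sigma N^2)$. Its advantage over all the linear designs of Theorem 3 therefore grows as a power of $N$.

### F. Relation to the Thermal Model

**Remark 1 (Upper bounds).** Consider (1) with $|\dot P_j|\le\bar u_j$ and $|\dot g_j|\le\bar g_j$ for $j=0,\dots,N$, and suppose that $|\dot y_0|\le X_0$. Choose $X>X_0$ and set

$$U_j=|b_j|\bar u_j,\qquad W_j=|a_j|X+\bar g_j,\qquad L=|b_0|\bar u_0+|a_0|X_0+\bar g_0.$$

Suppose that Theorem 1(2) or Theorem 2 applies to these data and gives $V_j<X-X_0$ for all $j$. Until some $|\dot y_j|$ reaches $X$, the trajectory is part of an execution of (2). On that interval $|\dot y_j|\le X_0+V_j<X$, so $X$ is never reached. The comfort and power bounds of Section III-A thus hold for (1) with noisy readings, provided that the resulting power range lies within the equipment limits.

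**Remark 2 (Lower bounds).** The constants of Theorem 1 are exact for (2), where $w_j$ is any bounded signal and the leader may ramp for any length of time. They need not be exact when the leader's power is confined to a narrow band, as in [1].

The delay itself persists in (1). Take constant heat gains, $U_j=|b_j|\bar u_j$, and $L=|b_0|\bar u_0$. Compare a leader that stays at equilibrium with one that begins to curtail at time $0$. Since $a_j<0$, two responses of building $j$ still separate by at most $U_jt^2$ within time $t$ after their inputs first differ. The construction in Proposition 1 therefore makes building $i$ act identically in both cases up to time $\underline T_i$. In one of them, its comfort error is at least half of the leader's excursion at that time. If the band allows a full-rate ramp of that duration, this error is at least $\frac14Le^{a_0\underline T_i}\underline T_i^2$.

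## V. Numerical Illustration

The values in this section come from the formulas above; no simulation is involved.

For the followers in Table I of [1], the ramp limits give $U_j=75/(\Delta\theta_jC_j^{\rm th})$ h$^{-2}$. Here $\Delta\theta_j$ is the temperature tolerance and $C_j^{\rm th}$ is the thermal capacitance, in the units of that table. A thermostat error of $\pm0.1\,^\circ$C corresponds to $\sigma_j=0.05/\Delta\theta_j$. The governor's ramp limit gives $L\approx8.04$ h$^{-2}$. The delays of Remark 2 are then as follows.

| Building | $B_0$ | $B_1$ | $B_2$ | $B_3$ | $B_4$ |
|---|---|---|---|---|---|
| $\underline h_j$ [s] | 201 | 93 | 88 | 66 | 78 |

If the buildings are connected in a chain in this order, no protocol can guarantee that $B_5$ reacts to a curtailment within 8.7 minutes. Faster sampling and better observers cannot remove this delay.

Formula (14) also shows a strong sensitivity to small disturbances. For $W/U=0.04$, its middle factor equals $1.5$. A disturbance that consumes 4% of the ramp capability thus raises the leading coefficient by more than 50% over its limit as $W\to0$.

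## VI. Conclusion

For second-order followers with bounded inputs, disturbances, and sensor errors, an unannounced command can be conveyed with certainty only after an explicit delay at each building. Under Assumptions 1 and 2, the shortest-path sum of these delays determines the optimal errors in comfort and comfort rate, with exact leading constants at large depth. For identical buildings, a sampled sliding-mode law attains the optimal quadratic order from relative readings alone. On a chain, unsaturated linear time-invariant feedback of those readings does not.

Three questions are not settled here: the exact constant when only relative readings are available, the exact constant when the leader has a narrow power band, and the best exponent that linear feedback can achieve.

## References

[1] K. Mazarei Saadabadi, D. Wang, W. Ren, A. Martinez-Morales, and H. Nazaripouya, "Human-on-the-loop distributed control of grid-interactive buildings for demand response participation," arXiv:2607.19552, 2026.

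[2] P. Seiler, A. Pant, and K. Hedrick, "Disturbance propagation in vehicle strings," *IEEE Trans. Autom. Control*, vol. 49, no. 10, pp. 1835–1842, 2004.

[3] R. H. Middleton and J. H. Braslavsky, "String instability in classes of linear time invariant formation control with limited communication range," *IEEE Trans. Autom. Control*, vol. 55, no. 7, pp. 1519–1530, 2010.

[4] B. Bamieh, M. R. Jovanović, P. Mitra, and S. Patterson, "Coherence in large-scale networks: Dimension-dependent limitations of local feedback," *IEEE Trans. Autom. Control*, vol. 57, no. 9, pp. 2235–2249, 2012.

[5] R. Pates and K. Yamamoto, "Sensitivity function trade-offs for networks with a string topology," arXiv:1809.07230, 2018.

[6] A. Farnam and A. Sarlette, "Towards a comprehensive impossibility result for string stability," arXiv:1804.04858, 2018.

[7] R. Seeber and H. Haimovich, "Optimal robust exact differentiation via linear adaptive techniques," arXiv:2111.12638, 2021; and "Deterministically optimal robust exact differentiators of arbitrary order," arXiv:2609.15564, 2026.

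[8] H. S. Witsenhausen, "A counterexample in stochastic optimum control," *SIAM J. Control*, vol. 6, no. 1, pp. 131–147, 1968.

[9] G. Chen and D. Gündüz, "The control plant as a communication channel: Implicit communication for decentralized LQG control," arXiv:2605.01903, 2026.

[10] Y. H. Ling and J. Scarlett, "Simple coding techniques for many-hop relaying," arXiv:2112.07120, 2021.

[11] E. Domanovitz, T. Philosof, and A. Khina, "The information velocity of packet-erasure links," arXiv:2201.04257, 2022.

[12] S. L. Campbell and R. Nikoukhah, *Auxiliary Signal Design for Failure Detection*. Princeton Univ. Press, 2004.

[13] Y. Cao and W. Ren, "Distributed coordinated tracking with reduced interaction via a variable structure approach," *IEEE Trans. Autom. Control*, vol. 57, no. 1, pp. 33–48, 2012.

[14] P. L. Duren, *Theory of $H^p$ Spaces*. Academic Press, 1970.
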